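# Dimension-Free Selection of Gaussian Mixtures for Boltzmann Approximation Problems

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a Boltzmann approximation problem, a density on $\mathbb R^p$ is known through costly evaluations up to a normalizing constant. The cross-entropy information criterion chooses the number $k$ of components of an approximating Gaussian mixture by fitting each candidate, which has about $kp^2/2$ parameters. We show that the error of the best $k$-component mixture, with unrestricted means and covariances, can be estimated to an additive $\epsilon$ from a number of observations that does not depend on $p$. Our first criterion assumes that the target is at most $B$ times a known Gaussian density, which every candidate includes with defensive weight $\beta$. It estimates the smallest Kullback–Leibler divergence and the smallest importance sampling variance from $\mathrm{poly}(k,B,1/\beta,1/\epsilon)$ evaluations. Our second criterion applies to every target density but also uses draws from it. It estimates the smallest squared Hellinger distance from $\exp\{\mathrm{poly}(k/\epsilon)\}$ draws and evaluations, and rests on a dimension-free de Finetti-type theorem for mixtures. In both settings, finding a nearly best approximation can require order $p$ observations, even for $k=1$.

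## 1. Introduction

This paper studies how to choose a model for a target density $q^*=r/\rho$ on $\mathbb R^p$ when $\rho$ is unknown and each evaluation of $r$ is expensive. Choe, Chen and Terry (2017) named this setting the *Boltzmann approximation* (BA) problem. The usual models are Gaussian mixtures, and the choice concerns the number $k$ of components. Two examples show the forms of access that we consider.

**Example 1: Rare-event simulation.** A system with Gaussian input density $\gamma$ fails on a set $F$, and testing whether $x\in F$ takes one simulator run. The ideal importance sampling density is $q^*=\gamma 1_F/\rho$, where $\rho$ is the failure probability. We have evaluations only, but we know that $q^*\le\gamma/\rho$. We want to learn how far a $k$-component proposal can reduce the variance.

**Example 2: Bayesian model evidence.** Here $q^*$ is a posterior density, from which some draws are often available. With $n$ independent draws from each of $q^*$ and an approximation $g$, geometric bridge sampling estimates $\rho$ with asymptotic relative variance at most $2(A^{-2}-1)/n$, where $A=\int\sqrt{q^*g}$ (Meng and Wong, 1996). We want to learn the largest $A$ that $k$ components can reach.

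Early work on the cross-entropy method with mixtures fixed $k$ in advance (Kurtz and Song, 2013). Choe, Chen and Terry (2017) proposed the cross-entropy information criterion (CIC), which fits each candidate and adds a penalty proportional to its parameter dimension $d$. Their theory concerns a regular, correctly specified model, with $d$ fixed as the number of evaluations grows. Since $d$ has order $kp^2$, a limited budget may not suffice to fit even one candidate.

We prove that the candidates can be compared without fitting them in $\mathbb R^p$. No model is assumed correct, no smoothness is imposed on $q^*$, and the mixtures need not be separated or well conditioned.

- If $q^*\le B\gamma$ for a known Gaussian $\gamma$, a fit on one random slice of small dimension estimates the optimal risk for a class of convex losses. The class covers the cross-entropy and the importance sampling variance of defensive mixtures. The number of evaluations is polynomial and free of $p$ (Theorem 1).
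- For every $q^*$, the best Hellinger affinity is determined to within $\epsilon$ by a symmetry condition on samples of size $\mathrm{poly}(k/\epsilon)$ (Theorem 2). Given draws from $q^*$, an EM-type iteration estimates it from $\exp\{\mathrm{poly}(k/\epsilon)\}$ draws and evaluations, in time linear in $p$ (Theorem 3).
- A family of targets with $B=2$ requires order $p$ draws or evaluations for a nearly best fit (Proposition 1).

The closest earlier results come from property testing, where access by draws and evaluations was studied by Canonne and Rubinfeld (2014). De, Mossel and Neeman (2021) estimate, with a dimension-free number of queries, the best correlation of a bounded function on Gaussian space with a smooth function of $k$ *linear* forms. A mixture with free covariances depends on $k$ *quadratic* forms, which may have full rank. Our slice is a variant of the one that Ghazi, Kamath and Raghavendra (2018) use to preserve inner products of given polynomials. We also need the converse, that a fit chosen after seeing the slice cannot beat every global fit.

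For a single Gaussian, Girardi et al. (2025) conjectured that a rotation test for quantum states is robust in every dimension. Robustness results of this kind were proved by Briët et al. (2026), Iyer et al. (2026) and Yaghubi Rad et al. (2026). Our Lemma 1 is, in substance, theirs, and we include a short proof of the form we need. Bao, Helsen and Nguyen (2026) give a fully tolerant test for product states. The finite de Finetti theorems of Diaconis, Eaton and Lauritzen (1992) treat rotation-invariant laws, with errors that grow with $p$. To our knowledge, no dimension-free estimate of the approximation error was available for Gaussian mixtures with unrestricted covariances.

Section 2 gives the background. Section 3 develops the two criteria, and Section 4 applies them to model selection. Section 5 concludes. The proofs are in the appendices.

## 2. Background

Let $\mathcal M_k$ be the set of mixtures of at most $k$ nondegenerate Gaussian densities on $\mathbb R^p$. It has $d=k-1+k\{p+p(p+1)/2\}$ free parameters. We write $\mathbb D(q\|g)=\int q\log(q/g)$ for the Kullback–Leibler (KL) divergence and
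$$A_k=\sup_{g\in\mathcal M_k}\int\sqrt{q^*g}$$
for the best affinity. Thus $1-A_k$ is the squared Hellinger distance from $q^*$ to $\mathcal M_k$.

The CIC minimizes an importance sampling estimate of $-\int r\log g$ over the model and adds $\hat\rho d/n$. For a fixed model and large $n$, it therefore targets $\inf_{g\in\mathcal M_k}\mathbb D(q^*\|g)$, up to constants that do not depend on $k$.

Our criteria use a symmetry of Gaussian samples. Arrange $m$ points as the columns of a $p\times m$ matrix $x$. Let $G_m$ be the group of orthogonal $m\times m$ matrices $O$ with $O\mathbf 1=\mathbf 1$. The map $x\mapsto xO$ preserves Lebesgue measure, $\sum_i x_i$ and $\sum_i x_ix_i^T$. Hence it preserves $\sum_iQ(x_i)$ for every polynomial $Q$ of degree at most two, and so it preserves the law of every Gaussian sample. Applying the map requires no knowledge of the mean or covariance.

## 3. Dimension-Free Criteria for the BA Problem

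### 3.1 Properties of invariant laws

Attach a component label to each point by setting $\Omega=\mathbb R^p\times\{1,\dots,k\}$. A *labelled Gaussian* is a density $g(x,j)=w_j\gamma_j(x)$ on $\Omega$ with each $\gamma_j$ Gaussian. A bar over a density denotes summation over the labels.

For a label vector $z$ of length $m$, let $G_z$ consist of those $O\in G_m$ with $O_{il}=0$ whenever $z_i\ne z_l$. For a function $v$ on $\Omega^m$, define
$$(Pv)(x,z)=\int_{G_z}v(xO,z)\,dO,$$
where $dO$ is Haar probability. Then $P$ is an orthogonal projection on $L^2(\Omega^m)$. We call $v$ *invariant* if $Pv=v$, and *symmetric* if permuting the pairs $(x_i,z_i)$ leaves it unchanged. For a labelled Gaussian $g$, the product $g^{\otimes m}$ is invariant. Invariance survives conditioning on some of the pairs, integrating them out, and mixing.

The first lemma says that a nearly invariant product is nearly Gaussian, in every dimension.

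**Lemma 1 (Stability).** *Let $\phi\in L^2(\Omega)$ be a real or complex unit vector, and let $\Delta=\|(I-P)\phi^{\otimes5}\|^2$. Some labelled Gaussian $g$ satisfies $\||\phi|-\sqrt g\|^2\le40k\Delta^{1/5}$.*

The second is a version of the standard fact that conditioning on a few coordinates makes the others nearly independent (see, e.g., Raghavendra and Tan, 2012).

**Lemma 2 (Conditioning).** *Let $\lambda$ be a symmetric density on $\Omega^m$, let $q$ be a density on $\mathbb R^p$, and suppose that $K=\mathbb D(\bar\lambda\|q^{\otimes m})/m$ is finite. Let $R\ge2$ and $n\ge1$ be integers with $m\ge R^2n$. There is $j\le(R-1)n$ with the following property. If $W$ denotes the first $j$ pairs, $\lambda_W$ the conditional density of the next $n$, and $\pi_W$ that of the next one, then*
$$\mathbb E\,\mathbb D(\lambda_W\|\pi_W^{\otimes n})\le\frac{2n(K+\log k)}R,\qquad \mathbb E\,\mathbb D(\bar\pi_W\|q)\le K+\frac{2(K+\log k)}R .$$

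### 3.2 The sliced criterion

In this subsection, $f=q^*/\gamma\le B$ for a known Gaussian density $\gamma$. After an affine change of variables, $\gamma$ is standard. For a loss $L$, define
$$\mathcal R(g)=\int L(f,g/\gamma)\,\gamma,\qquad\mathcal R_k=\inf_{g\in\mathcal M_k}\mathcal R(g).$$
We require $L(f,\ell)$ to be convex and nonincreasing in $\ell$, and Lipschitz in $\sqrt\ell$ and $\sqrt f$ with a constant $\Lambda$. Appendix A states these conditions as (A1–3).

Write $g_\beta=\beta\gamma+(1-\beta)g$, with $0<\beta<1$, for the defensive version of $g$ (Hesterberg, 1995). Direct differentiation shows that the following losses qualify with $\Lambda=O(B^2\beta^{-3/2})$.

| $L(f,\ell)$ | $\mathcal R(g)$ |
|---|---|
| $f\log[f/\{\beta+(1-\beta)\ell\}]$ | $\mathbb D(q^*\Vert g_\beta)$ |
| $f^2/\{\beta+(1-\beta)\ell\}-1$ | relative variance of one importance weight under $g_\beta$ |
| $1-\sqrt{f\ell}$ | squared Hellinger distance from $q^*$ to $g$ |
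| $(f-\ell)_+$ | total variation distance from $q^*$ to $g$ |

For the first loss, $\mathcal R_k$ is at least the smallest KL divergence over $\mathcal M_{k+1}$. It is at most the smallest KL divergence over $\mathcal M_k$ plus $\log\{1/(1-\beta)\}$. It thus agrees with the target of the CIC up to one component and this additive term.

Let $\sigma$ be the law $N(0,(1-m^{-1/4})I_m/m)$ conditioned on the unit ball of $\mathbb R^m$. Procedure 1 reduces the BA problem to $m$ dimensions. All its evaluation points are chosen in advance.

> **Procedure 1: Evaluation on a random slice**
>
> Inputs: the slice dimension $m$ and the sample size $n$.
>
> 1. Draw a $p\times m$ matrix $\Gamma$ with independent $N(0,1)$ entries.
> 2. For $i\le n$, draw $y_i\sim\sigma$ and $\zeta_i\sim\gamma$ independently. Evaluate $r$ at $x_i=\Gamma y_i+\sqrt{1-|y_i|^2}\,\zeta_i$.
> 3. Let $\hat\rho$ be the average of $r/\gamma$ over $n$ further draws from $\gamma$. Output the pairs $(y_i,\hat f_i)$, where $\hat f_i=\min[B,r(x_i)/\{\hat\rho\gamma(x_i)\}]$, or $\hat f_i=0$ if $\hat\rho=0$.

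For $0<\delta\le1/2$, put $H=(2k/\delta)^{12}$. Let $\mathcal S_k$ be the set of functions $\ell=\sum_{j=1}^ke^{Q_j}$, with each $Q_j$ a polynomial of degree at most two on $\mathbb R^m$, such that
$$\int\ell\,d\sigma\le1,\qquad\int\ell\log_+\ell\,d\sigma\le H.$$

> **Definition 1 (Sliced criterion).**
> $$\widehat{\mathcal R}_k=\inf_{\ell\in\mathcal S_k}\frac1n\sum_{i=1}^nL\big(\hat f_i,\min\{\ell(y_i),\delta^{-2}\}\big).$$

**Theorem 1 (Accuracy of the sliced criterion).** *There is an absolute constant $C$ with the following property. Suppose that $q^*\le B\gamma$ and that $L$ is convex, nonincreasing and $\Lambda$-Lipschitz, as in (A1–3). If $0<\delta\le1/2$, $m\ge(k/\delta)^C$ and $n\ge Bm^C$, then, for every $p$,*
$$\Pr\big(|\widehat{\mathcal R}_k-\mathcal R_k|\le C\Lambda\delta\big)\ge0.9 .$$
*In particular, $B(k\Lambda/\epsilon)^{O(1)}$ evaluations give accuracy $\epsilon\le1/2$.*

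The minimization in Definition 1 involves neither $p$ nor further evaluations. We do not claim that it takes polynomial time.

The difficulty is that the slice model has order $km^2$ parameters, while the slice is built from only $m$ random vectors. To exclude overfitting, we sample from the fitted model and map the sample back to $\mathbb R^p$ in a way that keeps its invariance. Lemmas 1 and 2 then produce a global mixture with essentially no larger risk.

### 3.3 Approximating the affinity by invariant laws

We now drop every assumption on $q^*$. Define
$$a_m=\sup\Big\{\int\sqrt{(q^*)^{\otimes m}\,\bar\nu}\ :\ \nu\text{ is an invariant probability density on }\Omega^m\Big\}.$$
Taking $\nu=g^{\otimes m}$ gives $a_m\ge A_k^m$. When $p$ is large, an invariant law can be far from every mixture of Gaussian samples. The next results show that such laws hardly improve the exponential rate of the affinity. For $0<\epsilon\le1/2$, set
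$$b=\lceil(800k/\epsilon^3)^{20}\rceil,\qquad R=\lceil10\epsilon^{-1}\log(k/\epsilon)\rceil,\qquad m_0=3bR^3.$$

**Lemma 3.** *Let $\chi\ge0$ on $\Omega$ satisfy $\sum_j\chi(x,j)^2=q^*(x)$. If $n\ge3b$ and $v\in L^2(\Omega^n)$ is a symmetric invariant unit vector, then $|\langle v,\chi^{\otimes n}\rangle|\le(A_k+\epsilon)^{n-3b}$.*

Lemma 3 is in the spirit of the weak quantum de Finetti theorem (Lewin, Nam and Rougerie, 2014): it controls only the part of $v$ that a product vector can detect. It covers labels assigned one point at a time. Lemma 2 extends it to labels that depend on the whole sample.

**Theorem 2 (Dimension-free de Finetti theorem).** *For every $p$, every density $q^*$ on $\mathbb R^p$ and every $m\ge m_0$,*
$$A_k\le a_m^{1/m}\le A_k+2\epsilon .$$

### 3.4 Iterative procedure for an arbitrary target

Theorem 2 replaces a nonconvex problem over $\mathcal M_k$ by the maximization of a concave functional. Procedure 2 solves the latter by an EM-type iteration. The E-step normalizes over labels, and averaging over rotations takes the place of the M-step. Write $|v|_2(x)=\{\sum_zv(x,z)^2\}^{1/2}$ and $\Psi(x)=\prod_{i=1}^m\sqrt{r(x_i)}$.

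> **Procedure 2: EM without parameters**
>
> Inputs: $m=m_0$, $T=\lceil\epsilon^{-1}\log(2k)\rceil$, $\kappa=\epsilon^{2m}$ and $N=\lceil3600\kappa^{-2T}\rceil$.
>
> 1. For each $z$, draw $N$ independent Haar elements of $G_z$. Let $\hat P$ be the corresponding empirical version of $P$.
> 2. Define $\hat u_0=k^{-m/2}\Psi$ and
> $$\hat u_{t+1}=\frac{\Psi\,\hat P\hat u_t}{\max\{|\hat P\hat u_t|_2,\ \kappa\Psi\}},$$
> with value zero where $\Psi=0$. Compute these functions recursively, only where they are needed.
> 3. Draw $X^{(1)},\dots,X^{(N)}$ independently from $(q^*)^{\otimes m}$. For $0\le t<T$, output $\hat S_t=N^{-1}\sum_i|\hat P\hat u_t|_2(X^{(i)})/\Psi(X^{(i)})$.

> **Definition 2 (Rotation criterion).** $\hat A_k=(\max_{t<T}\hat S_t)^{1/(2m)}$.

**Theorem 3 (Accuracy of the rotation criterion).** *For every $p$, every density $q^*=r/\rho$ on $\mathbb R^p$ and $0<\epsilon\le1/2$,*
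$$\Pr(|\hat A_k-A_k|\le3\epsilon)\ge0.9 .$$
*Procedure 2 uses at most $\exp\{(k/\epsilon)^C\}$ draws from $q^*$ and evaluations of $r$, and at most $p\exp\{(k/\epsilon)^C\}$ operations on real numbers, where $C$ is an absolute constant.*

If $r\le c\,q_0$ for a known constant $c$ and any proposal $q_0$, rejection sampling supplies each draw with $c/\rho$ evaluations on average. This covers initial proposals that are themselves mixtures.

## 4. Application of the Criteria

### 4.1 Choosing the number of components

Let $e_k$ be $\mathcal R_k$ in the setting of Theorem 1, or $1-A_k$ in the setting of Theorem 3. For each $k\le k_{\max}$, let $\hat e_k$ be the median of $O\{\log(2k_{\max}/\alpha)\}$ independent estimates of accuracy $\epsilon$. By Hoeffding's inequality and a union bound, all the $\hat e_k$ have accuracy $\epsilon$ with probability at least $1-\alpha$. This gives the following.

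**Corollary 1.** *In either setting, let $\mathrm{pen}(k)$ be any penalty, and let $\hat k$ minimize $\hat e_k+\mathrm{pen}(k)$ over $k\le k_{\max}$. With probability at least $1-\alpha$,*
$$e_{\hat k}+\mathrm{pen}(\hat k)\le\min_{k\le k_{\max}}\{e_k+\mathrm{pen}(k)\}+2\epsilon,$$
*and the number of observations used does not depend on $p$.*

The penalty can express the cost of a later fit. For the KL loss and a later budget $n'$, the expansion of Choe, Chen and Terry (2017) suggests $d/(2n')$.

### 4.2 An example in which fitting is expensive

Consider Example 1 with the failure region $\{x:\theta^Tx\ge0\}$, for an unknown unit vector $\theta$. Then $B=2$, so both criteria apply. The density $N(\theta,I)$ has affinity $\sqrt2e^{-1/8}\Phi(1/2)>0.86$ with the target, where $\Phi$ is the normal distribution function. The initial density $\gamma$ has affinity $2^{-1/2}<0.71$.

**Proposition 1.** *Let $\theta$ be uniform on the unit sphere. If a procedure makes $n$ adaptive evaluations or draws in total and outputs any density $\hat q$, then*
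$$\mathbb E\int\sqrt{q^*\hat q}\le2^{-1/2}\big[1+\{2(n+1)/p\}^{1/4}\big].$$

With $n=o(p)$, no procedure asymptotically improves on the affinity of $\gamma$. A number of evaluations free of $p$ nevertheless reveals how much improvement each $\mathcal M_k$ offers.

## 5. Conclusion

The cost of selecting a Gaussian mixture in a BA problem need not grow with the number of its parameters. With bounded weights relative to a Gaussian, polynomially many evaluations determine the optimal cross-entropy and importance sampling variance of defensive mixtures. With draws from the target, the optimal Hellinger error can be estimated for any density.

Our exponents are large, and we make no claim about performance at practical sample sizes. We have not determined whether Theorem 3 holds with a number of observations polynomial in $k/\epsilon$.

## Appendix A: Assumptions and Proofs

**Assumptions** (used only for Theorem 1)

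- (A1) $q^*\le B\gamma$, with $B$ and $\gamma$ known.
- (A2) $L:[0,B]\times[0,\infty)\to\mathbb R$ is convex and nonincreasing in its second argument.
- (A3) For some $\Lambda\ge1$, we have $|L(f,0)|\le\Lambda$,
$$|L(f,\ell)-L(f,\ell')|\le\Lambda|\sqrt\ell-\sqrt{\ell'}|,\qquad|L(f,\ell)-L(f',\ell)|\le\Lambda(1+\sqrt\ell)|\sqrt f-\sqrt{f'}|.$$

**Known facts.** Constants in $O(\cdot)$ are absolute. Besides the chain rule, convexity, data processing and Pinsker's inequality for $\mathbb D$, we use the following.

- (F1) If two linear forms in independent real variables have no zero coefficient and are independent, then the variables are normal (Darmois–Skitovich; Kagan, Linnik and Rao, 1973).
- (F2) Let $x,x'$ be jointly Gaussian standard vectors with cross-covariance $tI$. Then $|\mathrm{Cov}\{h(x),h(x')\}|\le|t|\,\mathrm{Var}\,h$ and $\mathbb Eh(x)h(x')\le\|h\|_{L^{1+|t|}(\gamma)}^2$. If $h$ is a polynomial of degree at most two, then $\mathbb E\,\mathrm{Var}\{h(x)\mid x'\}\le(1-t^4)\mathrm{Var}\,h$ (O'Donnell, 2014, Chapter 11).
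- (F3) An $m\times N$ standard Gaussian matrix has norm above $\sqrt m+\sqrt N+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
- (F4) A class of sets with $s$ real parameters, whose membership test uses $t$ arithmetic operations, comparisons and exponentials, has VC dimension polynomial in $s$ and $t$ (Anthony and Bartlett, 1999, Theorem 8.14).
- (F5) For densities $g,g',h$, Jensen's inequality gives $-2\log\int\sqrt{gg'}\le\mathbb D(h\|g)+\mathbb D(h\|g')$. For an event $E$, data processing gives $Q(E)\le\{\mathbb D(Q\|Q_0)+\log2\}/\log\{1/Q_0(E)\}$.

### Proof of Lemma 1

Since $|Pv|\le P|v|$, replacing $\phi$ by $|\phi|$ does not increase $\Delta$. We may thus take $\phi\ge0$. First let $k=1$.

**A spectral bound.** Let $P_i$ average over the subgroup of $G_5$ that fixes the $i$th point. We claim that
$$\sum_{i=1}^5P_i\preceq5P+\tfrac{15}8(I-P).\tag{S.1}$$
The group $G_5$ is the orthogonal group of $\mathbf1^\perp\cong\mathbb R^4$. The five subgroups are the stabilizers of five unit vectors with mutual inner products $\cos\vartheta=-1/4$.

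It suffices to check (S.1) on each nontrivial irreducible representation. There the $P_i$ vanish, unless the representation is the space of spherical harmonics on $S^3$ of some degree $s\ge1$. In that case the $P_i$ are rank-one projections onto unit zonal harmonics, whose mutual inner products are
$$c_s=\frac{\sin(s+1)\vartheta}{(s+1)\sin\vartheta}.$$
We have $c_1=c_2=-1/4$ and $c_3=7/32$, while $|c_s|\le4/(5\sqrt{15})<7/32$ for $s\ge4$. The Gram matrix has eigenvalues $1+4c_s$ and $1-c_s$, both at most $15/8$. This proves (S.1).

**A gradient bound.** Regard $\Delta$ as a function on the real unit sphere. Put $v=P\phi^{\otimes5}$ and $F=\|v\|^2=1-\Delta$. Split each tensor factor into $\mathbb R\phi$ and $\phi^\perp$. Let $\omega_s$ be the squared norm of the part of $v$ with exactly $s$ factors in $\phi^\perp$. Then $\omega_0=F^2$ and $\sum_{s\ge1}\omega_s=F\Delta$. The derivative of $F$ in a direction $h\perp\phi$ is $10\langle v,h\otimes\phi^{\otimes4}\rangle$, so $\|\nabla\Delta\|^2=20\omega_1$.

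Let $v'$ be $v$ integrated against $\phi$ in its last argument. By symmetry,
$$\|v'\|^2=\sum_s(1-s/5)\omega_s\le F(1-\tfrac25\Delta)+\omega_1/5 .$$
The vector $v'$ is invariant, so $F=\langle v',P\phi^{\otimes4}\rangle$. Also, (S.1) gives $\|P\phi^{\otimes4}\|^2\le1-\frac58\Delta$. By Cauchy–Schwarz,
$$F^2\le F(1-\tfrac25\Delta)(1-\tfrac58\Delta)+\omega_1/5 .$$
Hence $\omega_1\ge5F(\Delta/40-\Delta^2/4)$. For $\Delta\le1/20$, this gives $\|\nabla\Delta\|^2\ge\frac54F\Delta\ge\Delta$.

**Conclusion.** Suppose that $\Delta\le1/20$, and follow the flow $\dot\phi=-\nabla\Delta$, whose vector field is Lipschitz on the sphere. Along the flow, $\dot\Delta\le-\Delta$ and $-\frac d{dt}2\sqrt\Delta\ge\|\dot\phi\|$. The flow therefore converges to some $\phi_\infty$ with $\Delta(\phi_\infty)=0$ and $\|\phi-\phi_\infty\|\le2\sqrt\Delta$.

A sample of size five from $\phi_\infty^2$ is then invariant under $\frac25\mathbf1\mathbf1^T-I\in G_5$, a matrix with no zero entry. By (F1), every linear projection of $\phi_\infty^2$ is normal. So $g=\phi_\infty^2$ is Gaussian, and $\|\phi-\sqrt g\|^2\le4\Delta$. If instead $\Delta>1/20$, any Gaussian $g$ satisfies $\|\phi-\sqrt g\|^2\le2\le40\Delta$.

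For general $k$, let $w_j=\|\phi(\cdot,j)\|^2$, and let $\Delta_j$ be the value of $\Delta$ for $\phi(\cdot,j)/\sqrt{w_j}$. Restricting to five equal labels gives $w_j^5\Delta_j\le\Delta$, so $w_j\Delta_j\le\Delta^{1/5}$. Apply the case $k=1$ to each label with $w_j>0$, and sum. ∎

### Proof of Lemma 2

Let $d_j$ be the expected divergence from the density $q/k$ on $\Omega$ of the conditional law of pair $j+1$ given the first $j$ pairs. By symmetry and convexity, $0\le d_0\le d_1\le\cdots$. By the chain rule, $\sum_{j<m}d_j\le m(K+\log k)$.

Since $Rn\le m/2$, we get $d_{Rn}\le2(K+\log k)$. Some $j\in\{0,n,\dots,(R-1)n\}$ therefore has $d_{j+n}-d_j\le2(K+\log k)/R$. The first claim follows from
$$\mathbb E\,\mathbb D(\lambda_W\|\pi_W^{\otimes n})=\sum_{i<n}(d_{j+i}-d_j).$$

Now keep only the first $j$ labels. The resulting law has divergence at most $mK+j\log k$ from $(q/k)^{\otimes j}\otimes q^{\otimes(m-j)}$. By the chain rule and convexity, this divergence is at least $(m-j)\mathbb E\,\mathbb D(\bar\pi_W\|q)$. The second claim follows because $j/(m-j)\le2/R$. ∎

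### Proof of Theorem 1

Dividing $L$ by $\Lambda$, we may assume that $\Lambda=1$. Let $(y,x)$ be one design pair from Step 2 of Procedure 1, and put $\mathcal R^\Gamma(\ell)=\mathbb E[L\{f(x),\ell(y)\}\mid\Gamma]$.

By (F3), if $N\le\sqrt m/16$ and the columns of the $m\times N$ matrix $Y$ are independent with law $\sigma$, then
$$\Pr(\|Y\|_{\rm op}>1)\le e^{-\sqrt m/32}.\tag{S.2}$$
Indeed, this holds for the unconditioned Gaussian columns, and conditioning them on the ball only lowers the probability. For large $m$, $\sigma$ is also at most twice the unconditioned Gaussian law. Hence $\mathbb E(1-|y|^2)=O(m^{-1/4})$. For independent $y,y'\sim\sigma$ and $0\le s\le\sqrt m$, it also follows that
$$\mathbb Ee^{s|y^Ty'|}=1+O(s/\sqrt m).\tag{S.3}$$

**Step 1: A global fit gives a fit on the slice.** Take $g\in\mathcal M_k$ with risk at most $\mathcal R_k+\delta$. Replace by $\gamma$ each component whose affinity with $\gamma$ is below $a=\delta/k$. By (A2–3), this raises the risk by at most $\delta$.

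Consider a component with covariance eigenvalues $s_i$ and mean coordinates $\mu_i$ in the eigenbasis. Its affinity $A\ge a$ with $\gamma$ satisfies
$$A^{-4}=\prod_i\Big\{1+\frac{(s_i-1)^2}{4s_i}\Big\}e^{\mu_i^2/(1+s_i)}.$$
Thus $s_i^{\pm1}\le4a^{-4}$ and $\sum_i\{(s_i-1)^2/(4s_i)+\mu_i^2/(1+s_i)\}\le a^{-4}$. The logarithm of its ratio to $\gamma$ has variance $\sum_i\{(s_i-1)^2/2+\mu_i^2\}/s_i^2$ under $\gamma$. Its divergence from $\gamma$ is at most $\frac12\sum_i\{(s_i-1)^2/s_i+\mu_i^2\}$. Both are at most $40a^{-12}$. Repeating components if necessary, we can write $\ell^*=g/\gamma=\sum_{j=1}^ke^{Q_j}$ with
$$\mathrm{Var}_\gamma Q_j\le H,\qquad\mathbb E_\gamma\ell^*\log_+\ell^*\le41a^{-12}\le H/50 .$$

Set $\tilde Q_j(y)=\mathbb E\{Q_j(x)\mid\Gamma,y\}=Q_j(\Gamma y)+\frac12(1-|y|^2)\,\mathrm{tr}\,\nabla^2Q_j$. This has degree at most two in $y$. Put $\tilde\ell=\sum_je^{\tilde Q_j}$. By Jensen's inequality, $\tilde\ell(y)\le\mathbb E\{\ell^*(x)\mid\Gamma,y\}$. It follows that
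$$\int\tilde\ell\,d\sigma\le Z:=\mathbb E\{\ell^*(x)\mid\Gamma\}.$$
By the inequalities of Jensen and Markov, $\int\tilde\ell\log_+\tilde\ell\,d\sigma\le H$ with probability at least $0.98$.

We need three error bounds. First, (F2) gives $\mathbb E\{Q_j(x)-\tilde Q_j(y)\}^2=O(Hm^{-1/4})$. Since $|\sqrt{\ell^*}-\sqrt{\tilde\ell}|\le(\sqrt{\ell^*}+\sqrt{\tilde\ell})\max_j|Q_j-\tilde Q_j|$, we obtain
$$\mathbb E\Big|\sqrt{\ell^*(x)}-\sqrt{\tilde\ell(y)}\Big|=O(\sqrt{kH}\,m^{-1/8}).$$

Second, given $y$ and $y'$, two design points are standard Gaussian with cross-covariance $(y^Ty')I$. Also $|L(f,\ell^*)|\le1+\sqrt{\ell^*}$. By (F2) and (S.3), $\mathbb E[L\{f(x),\ell^*(x)\}\mid\Gamma]$ has mean $\mathcal R(g)$ and variance $O(m^{-1/2})$.

Third, let $h=\min(\ell^*,M)$ with $\log M=m^{1/4}$, and let $Z_h=\mathbb E\{h(x)\mid\Gamma\}$. Then $\mathbb E(Z-Z_h)=1-\mathbb EZ_h\le Hm^{-1/4}$. By (F2) and (S.3),
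$$\mathbb EZ_h^2\le\mathbb EM^{2|y^Ty'|}=1+O(m^{-1/4}).$$
Therefore $\mathbb E|Z-1|=O(\sqrt H\,m^{-1/8})$.

Dividing $\tilde\ell$ by $\max(1,Z)$ changes its risk on the slice by at most $(\sqrt Z-1)_+$. For large $C$, Markov's inequality now shows that, with probability at least $0.97$,
$$\inf_{\mathcal S_k}\mathcal R^\Gamma\le\mathcal R_k+3\delta .\tag{S.4}$$

**Step 2: A fit on the slice gives a global fit.** Suppose that the event $\inf_{\mathcal S_k}\mathcal R^\Gamma<\mathcal R_k-\delta$ has probability at least $0.03$. We derive a contradiction. Draw $\Gamma$ conditionally on this event, and choose a witness $\ell_\Gamma=\sum_je^{Q_j}$. This choice, and that of $g_W$ below, can be made measurably from a countable dense set.

*The lifted sample.* Fix a small $\tau>0$ and a large integer $R$, and put $N=5R^2$. Given $\Gamma$, draw independent pairs $(y_i,z_i)$, $i\le N$, with labels in $\{0,\dots,k\}$. Their density with respect to $\sigma$ is $\tau e^{Q_z(y)}$ for $z\ge1$, and is the constant $1-\tau\int\ell_\Gamma\,d\sigma$ for $z=0$. By convexity, each $y_i$ has divergence at most $\tau(H+1)$ from $\sigma$.

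Let $Y=(y_1,\dots,y_N)$, and let $\Xi$ be an independent $p\times N$ standard Gaussian matrix. On the *good event* $\|Y\|_{\rm op}\le1$, set
$$(x_1,\dots,x_N)=\Gamma Y+\Xi(I-Y^TY)^{1/2}.$$
Off this event, set $(x_1,\dots,x_N)=\Xi$. Let $\lambda$ be the law of the pairs $(x_i,z_i)$. It is symmetric, and the construction has four further properties.

(i) By (S.2) and (F5), the good event fails with probability at most $\eta=O(NH/\sqrt m)$. The same holds if one $y_i$ is drawn from $\sigma$ instead.

(ii) If $\Gamma$ were standard Gaussian and independent of $Y$, the $x_i$ would be independent with density $\gamma$. Data processing thus gives $K:=\mathbb D(\bar\lambda\|\gamma^{\otimes N})/N\le\tau(H+1)+4/N$.

(iii) Conditionally on the good event, $\lambda$ is invariant. Indeed, for $O\in G_z$, the map $(Y,\Xi)\mapsto(YO,\Xi O)$ preserves that event, $\sum_i|y_i|^2$ and $\sum_{i:z_i\ge1}Q_{z_i}(y_i)$, and it sends $x$ to $xO$. On the good event, every $y_i$ automatically lies in the ball.

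(iv) On the good event, the conditional law of any subcollection of the $x_i$ given $(\Gamma,Y)$ depends only on $\Gamma$ and the corresponding $y_i$. For one point, it is the design law of Procedure 1.

*Extracting a mixture.* Apply Lemma 2 with $k+1$ labels, $q=\gamma$ and $n=5$, to obtain $j$ and $W$. Our parameters will satisfy $K\le1$. By (i) and (iii), $\mathbb E\|\lambda_W-P\lambda_W\|_1\le4\eta$. Since $\sqrt{P\lambda_W}$ is invariant, the value of $\Delta$ for $\sqrt{\pi_W}$ is at most $\|\pi_W^{\otimes5}-P\lambda_W\|_1$. Pinsker's inequality and Lemma 1 give labelled Gaussians $g_W$ with
$$\xi:=\mathbb E\|\pi_W-g_W\|_1=O\big\{\sqrt k\,(\eta+\sqrt{k/R})^{1/10}\big\}.$$

By (iv), $W$ can be coupled, with error probability at most $\eta$, to a variable generated from $\Gamma$ and the first $j$ pairs $(y_i,z_i)$ alone. Given that variable, the event $z_{j+1}\ne0$ has probability at most $\tau$. Hence $\mathbb E\{\pi_W(z\ne0)-\tau\}_+\le\eta$.

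Let $g'_W=\tau^{-1}\sum_{z\ge1}g_W(\cdot,z)$, scaled down if necessary to have mass at most one. Then
$$\mathbb E\Big\|\tau^{-1}\sum_{z\ge1}\pi_W(\cdot,z)-g'_W\Big\|_1\le(2\xi+\eta)/\tau .\tag{S.5}$$
Some member of $\mathcal M_k$ dominates $g'_W$, so (A2) gives $\mathcal R(g'_W)\ge\mathcal R_k$.

*Comparing the risks.* For measures $\alpha_0,\alpha_1$ of mass at most one on the space of $(W,x)$, put
$$\mathcal L(\alpha_0,\alpha_1)=\int L\{f(x),d\alpha_1/d\alpha_0\}\,d\alpha_0 .$$
By (A3), the function $(s,t)\mapsto s^2L(f,t^2/s^2)$, extended by zero at $s=0$, has gradient $O(s+t)$. Applying this to square roots of densities and using Cauchy–Schwarz,
$$|\mathcal L(\alpha_0,\alpha_1)-\mathcal L(\alpha_0',\alpha_1')|=O\big(\|\alpha_0-\alpha_0'\|_1^{1/2}+\|\alpha_1-\alpha_1'\|_1^{1/2}\big).\tag{S.6}$$

Let $\mathbb E_0$ refer to the same construction with $y_{j+1}$ drawn from $\sigma$, and let $\alpha_0$ be the resulting law of $(W,x_{j+1})$. Let $\alpha_1$ be $\tau^{-1}$ times the original law of $(W,x_{j+1})$ restricted to $z_{j+1}\ne0$. Then
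$$d\alpha_1/d\alpha_0=\mathbb E_0\{\ell_\Gamma(y_{j+1})\mid W,x_{j+1}\}.$$
By convexity of $L$, and then by (i), (iv) and $|L|\le1+\sqrt\ell$,
$$\mathcal L(\alpha_0,\alpha_1)\le\mathbb E_0L\{f(x_{j+1}),\ell_\Gamma(y_{j+1})\}\le\mathcal R_k-\delta+O(\sqrt\eta).\tag{S.7}$$

Let $\alpha_0'$ and $\alpha_1'$ give $W$ its original law and give $x$ the densities $\gamma$ and $g'_W$, respectively. Then $\mathcal L(\alpha_0',\alpha_1')=\mathbb E\mathcal R(g'_W)\ge\mathcal R_k$. The distance $\|\alpha_1-\alpha_1'\|_1$ is bounded by (S.5). The two constructions differ by at most $\tau$ in total variation, so Lemma 2 and Pinsker's inequality give
$$\|\alpha_0-\alpha_0'\|_1\le2\tau+O\big(\sqrt{\tau H+k/R}\big).$$

Choose $1/\tau$, then $R$, and then the lower bound on $m$, as sufficiently large absolute powers of $k/\delta$. The errors in (S.6) and (S.7) then total less than $\delta/2$, a contradiction. With (S.4), this shows that $|\inf_{\mathcal S_k}\mathcal R^\Gamma-\mathcal R_k|\le3\delta$ with probability at least $0.94$.

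**Step 3: Estimation on the slice.** Since $\int\ell\,d\sigma\le1$, truncating $\ell$ at $\delta^{-2}$ changes $\mathcal R^\Gamma(\ell)$ by at most $\delta$. By (F4), the functions $\min(\sqrt\ell,1/\delta)$, $\ell\in\mathcal S_k$, form a VC-subgraph class of dimension $V=(km)^{O(1)}$. The loss is 1-Lipschitz in these functions, so it does not increase their covering numbers.

Given $\Gamma$, the design pairs are independent. The uniform entropy bound (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) shows that the empirical risks computed with the true $f(x_i)$ have expected uniform error $O(\delta^{-1}\sqrt{V/n})$.

Finally, $\mathbb E(\hat\rho/\rho-1)^2\le B/n$ and $\mathbb E\sqrt{f(x_i)}\le1$. By (A3), using $\hat f_i$ changes every empirical risk by $O(\delta^{-1}\sqrt{B/n})$, with probability at least $0.98$. For large $C$, these last two errors total at most $\delta$ with probability at least $0.96$. The theorem follows. ∎

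### Proof of Lemma 3

Work in the complex space $L^2(\Omega)$. For a symmetric tensor $u$, let $\partial_hu$ be $u$ integrated against the conjugate of $h$ in one argument. Define $\partial_\Theta u$ in the same way when $\Theta$ has five arguments. These operators commute, preserve symmetry and invariance, and have norms at most $\|h\|$ and $\|\Theta\|$.

If $u$ has $s\ge2$ arguments, $\|h\|=1$ and $\partial_hu\ne0$, then
$$\frac{\|\partial_h^2u\|^2}{\|\partial_hu\|^2}\ge\frac{\|\partial_hu\|^2}{\|u\|^2}-\frac1s .\tag{S.8}$$
To see this, take $\|u\|=1$, and let $\Pi$ be the average over the $s$ arguments of the projection onto $h$ in that argument. Then
$$\|\partial_hu\|^4=\langle u,\Pi u\rangle^2\le\|\Pi u\|^2\le\|\partial_hu\|^2/s+\|\partial_h^2u\|^2 .$$

For $0\le t\le n-3b$, let
$$M_t=\max_{\|\phi\|=1}\|\partial_\chi^t\partial_\phi^bv\|.$$
The maximum exists because the norm is weakly continuous in $\phi$ on the unit ball, as one sees by approximating $v$ by finite sums of product tensors. We have $M_0\le1$ and $|\langle v,\chi^{\otimes n}\rangle|\le M_{n-3b}$. It suffices to prove that $M_t\le(A_k+\epsilon)M_{t-1}$.

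We may assume that $M_t>\epsilon M_{t-1}$. Let $\phi$ attain $M_t$, and put $w=\partial_\chi^t\partial_\phi^bv/M_t$. This is a symmetric invariant unit vector with $n'\ge2b$ arguments.

**Directions orthogonal to $\phi$.** Let $h\perp\phi$ be a unit vector. Apply maximality to $\phi+se^{i\vartheta}h$ and average over $\vartheta$. This gives
$$M_t^2+b^2s^2\|\partial_h\partial_\chi^t\partial_\phi^{b-1}v\|^2\le(1+s^2)^bM_t^2 .$$
Letting $s\to0$ and applying $\partial_\phi$ once more,
$$\|\partial_hw\|\le b^{-1/2}.\tag{S.9}$$

Apply (S.8), in the direction $\chi$, to $\partial_\chi^{t-1}\partial_\phi^bv$, whose norm is at most $M_{t-1}$. With (S.9), we get
$$M_t/M_{t-1}\le\|\partial_\chi w\|+b^{-1/2}\le|\langle\chi,\phi\rangle|\,\|\partial_\phi w\|+2b^{-1/2}.\tag{S.10}$$
Hence $\|\partial_\phi w\|\ge\epsilon/2$. Four more uses of (S.8) give $\|\partial_\phi^5w\|\ge(\epsilon/3)^5$.

**Tensors with one factor orthogonal to $\phi$.** Let $\Theta$ have five arguments and norm at most one, with its first factor in $\phi^\perp$. Write its singular value decomposition as $\Theta=\sum_ls_lh_l\otimes\Theta_l$, where $h_l\perp\phi$, and put $u=\partial_\Theta w$.

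Let $T_i$ exchange arguments $1$ and $i$, for $i\in\{1,6,7,\dots,n'\}$. Since $w$ is symmetric, $\|u\|^2=\langle w,T_i(\Theta\otimes u)\rangle$ for each $i$. Since $u$ is symmetric, for $i\ne i'$,
$$\langle T_i(\Theta\otimes u),T_{i'}(\Theta\otimes u)\rangle=\langle\Theta\otimes u,T_6(\Theta\otimes u)\rangle=\sum_ls_l^2\|\partial_{h_l}u\|^2\le1/b .$$
The last step uses $\|\partial_{h_l}u\|\le\|\partial_{h_l}w\|$ and (S.9). Average over the $n'-4\ge b$ values of $i$ and use Cauchy–Schwarz to obtain
$$\|\partial_\Theta w\|\le(2/b)^{1/4}.\tag{S.11}$$
By symmetry, the same holds if any other factor of $\Theta$ lies in $\phi^\perp$.

**The maximizer is nearly Gaussian.** With $\Delta$ as in Lemma 1, the tensor $P\phi^{\otimes5}-(1-\Delta)\phi^{\otimes5}$ is orthogonal to $\phi^{\otimes5}$ and has norm at most one. Splitting it by the first factor that lies in $\phi^\perp$ gives five tensors covered by (S.11). Invariance of $w$ gives $\partial_{P\phi^{\otimes5}}w=\partial_\phi^5w$. Therefore
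$$\Delta\,(\epsilon/3)^5\le\Delta\|\partial_\phi^5w\|\le5(2/b)^{1/4}.$$
By the choice of $b$, we have $40k\Delta^{1/5}\le\epsilon^2/4$. Lemma 1 gives a labelled Gaussian $g$ with $\||\phi|-\sqrt g\|\le\epsilon/2$. By Cauchy–Schwarz over the labels,
$$|\langle\chi,\phi\rangle|\le\int\sqrt{q^*\bar g}+\epsilon/2\le A_k+\epsilon/2 .$$
Substituting into (S.10) completes the proof. ∎

### Proof of Theorem 2

Only the upper bound remains. Write $q=q^*$, and let $\nu$ be invariant with $a=\int\sqrt{q^{\otimes m}\bar\nu}>0$. By concavity, averaging $\nu$ over permutations does not decrease $a$, so we take $\nu$ symmetric. Define the symmetric density
$$\lambda(x,z)=a^{-1}\sqrt{q^{\otimes m}(x)\bar\nu(x)}\ \nu(z\mid x).\tag{S.12}$$
On its support, $(\lambda/\nu)(\bar\lambda/q^{\otimes m})=a^{-2}$. Hence $J=\mathbb D(\lambda\|\nu)/m$ and $K=\mathbb D(\bar\lambda\|q^{\otimes m})/m$ satisfy $J+K=-2\log s$, where $s=a^{1/m}$.

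Apply Lemma 2 with $n=3bR$. The pairs after $W$ contain at least $(1-1/R)m/n$ consecutive blocks of length $n$. By the chain rule, for one of these blocks the expected divergence between its conditional laws under $\lambda$ and $\nu$, given all earlier pairs, is at most $nJ(1+2/R)$.

Average both conditional laws over the earlier pairs outside $W$, using their law under $\lambda$ given $W$. The first becomes $\lambda_W$, by symmetry. The second becomes a symmetric invariant density $\nu_W$. Joint convexity gives
$$\mathbb E\,\mathbb D(\lambda_W\|\nu_W)\le nJ(1+2/R).$$

Let $\chi_W(x,z)^2=q(x)\pi_W(z\mid x)$, with the label chosen arbitrarily where $\bar\pi_W=0$. By Lemma 2,
$$\mathbb E\,\mathbb D\{\lambda_W\|(\chi_W^2)^{\otimes n}\}=\mathbb E\,\mathbb D(\lambda_W\|\pi_W^{\otimes n})+n\mathbb E\,\mathbb D(\bar\pi_W\|q)\le nK+\frac{4n(K+\log k)}R .$$
By (F5) and Lemma 3, the sum of these two expected divergences is at least $-2(n-3b)\log(A_k+\epsilon)$. Dividing by $2n$ and exponentiating,
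$$s^{1+4/R}\le k^{2/R}(A_k+\epsilon)^{1-1/R}.$$
The bound $s\le A_k+2\epsilon$ is trivial if $s<\epsilon$ or $A_k+\epsilon>1$. Otherwise,
$$s\le(A_k+\epsilon)(k/\epsilon)^{5/R}\le(A_k+\epsilon)e^{\epsilon/2}\le A_k+2\epsilon .\qquad∎$$

## Appendix B: Analysis of the EM Iteration

This appendix proves Theorem 3. The output is unchanged when $r$ is rescaled, so assume that $\Psi^2=(q^*)^{\otimes m}$. Let $u_t$ be the iterates with $P$ in place of $\hat P$, and let $S_t=\int\Psi|Pu_t|_2$. Both $|u_t|_2$ and $|\hat u_t|_2$ are at most $\Psi$.

**The exact iteration.** By the definition of $a_m$, we have $S_t\le a_m\|Pu_t\|$. Also $\|Pu_t\|^2=\langle u_t,Pu_t\rangle\le S_t$. Thus $S_t\le a_m^2$.

The lower bound is a telescoping argument in the manner of Arimoto (1972). Take $\nu$, $a$ and $\lambda$ as in (S.12), and put $h_t=\max\{|Pu_t|_2,\kappa\Psi\}$. For $u\ge0$, we have $Pu>0$ almost everywhere on $\{u>0\}$. By induction, $u_t>0$ almost everywhere on $\{\Psi>0\}$. On the support of $\lambda$,
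$$\frac{u_t}{u_{t+1}}=\frac1{a^2}\cdot\frac{u_t\,\nu}{\lambda\,Pu_t}\cdot\frac{\Psi h_t}{\bar\lambda}.$$
Under $\lambda$, the middle factor has mean at most one, because $\nu/Pu_t$ is invariant. The last factor has mean at most $S_t+\kappa$. Since $u_0/u_T\ge k^{-m/2}$, Jensen's inequality gives
$$-\frac m2\log k\le\sum_{t<T}\log\frac{S_t+\kappa}{a^2}.$$
Letting $a\to a_m$ yields $\max_tS_t+\kappa\ge a_m^2k^{-m/(2T)}$. We have $\kappa^{1/(2m)}=\epsilon$ and $k^{-1/(4T)}\ge1-\epsilon$. Theorem 2 therefore gives
$$\big|(\max_tS_t)^{1/(2m)}-A_k\big|\le2\epsilon .$$

**The Monte Carlo error.** The operator $\hat P$ has norm at most one, and $\mathbb E\|(\hat P-P)u_t\|^2\le1/N$ because $u_t$ is not random. At each $x$, the update is $\kappa^{-1}$ times the projection onto a Euclidean ball of radius $\kappa\Psi(x)$. It is thus $\kappa^{-1}$-Lipschitz.

The errors $E_t=\mathbb E\|\hat P\hat u_t-Pu_t\|$ consequently satisfy $E_0\le N^{-1/2}$ and $E_{t+1}\le E_t/\kappa+N^{-1/2}$. Hence $E_t\le2\kappa^{-t}N^{-1/2}$. Given $\hat P$, the estimate $\hat S_t$ has mean $\int\Psi|\hat P\hat u_t|_2$ and variance at most $1/N$. It follows that
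$$\mathbb E\max_{t<T}|\hat S_t-S_t|\le\sum_{t<T}3\kappa^{-t}N^{-1/2}\le\kappa/10 .$$
With probability at least $0.9$, the maximum is at most $\kappa$. The $2m$th root then changes by at most $\epsilon$, which proves the accuracy claim.

**The cost.** The procedure uses $mN$ draws. Each $X^{(i)}$ starts a recursion tree of depth $T$ with $Nk^m$ branches at each node. There are thus at most $2mN(Nk^m)^T$ evaluations, all at points with absolutely continuous laws. Each rotation takes $O(m^2p)$ operations. Since $m$, $T$ and $\log N$ are polynomial in $k/\epsilon$, the stated bounds follow. ∎

## Appendix C: Details of the Example

This appendix proves Proposition 1. An evaluation has two possible outcomes, and a draw has divergence $\log2$ from $\gamma$. The mutual information between $\theta$ and the data, including the procedure's own randomness, is therefore at most $n\log2$.

Let $\theta'$ be a conditionally independent draw from the posterior law of $\theta$, so that $I(\theta;\theta')\le n\log2$. For independent uniform unit vectors, $\mathbb Ee^{t|\theta^T\theta'|}\le2e^{t^2/(2p)}$. The variational formula for $\mathbb D$, optimized over $t$, gives
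$$\mathbb E|\theta^T\theta'|\le\sqrt{2(n+1)/p}.$$

Now
$$\int\sqrt{q^*\hat q}=2^{-1/2}\int\{1+\mathrm{sign}(\theta^Tx)\}\sqrt{\gamma\hat q}.$$
Its posterior mean is at most $2^{-1/2}(1+\|h\|_{L^2(\gamma)})$, where $h(x)$ is the posterior mean of $\mathrm{sign}(\theta^Tx)$. Finally,
$$\mathbb E\|h\|_{L^2(\gamma)}^2=\frac2\pi\,\mathbb E\arcsin(\theta^T\theta')\le\mathbb E|\theta^T\theta'|,$$
and Jensen's inequality completes the proof. ∎
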